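# The Limits of Mode Connectivity via Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip connections can join components of the set of global minima of a network. Zhao et al. (2025) showed this for three scalar weights, where one skip connection turns four components into three. We determine how far such simplification can go, measured by the dimension of the first hole in the minimum. Consider a linear network of depth $l$ and width $n\ge2$ with $r\le n$ independent inputs, and put $D=(l-1)(n-1)-r+1$. For every choice of fixed linear skip connections and almost every target, reflections of the hidden layers enclose a hole of dimension $D$ if $r<n$, and of dimension $D+1$ if $r=n$. Conversely, we give $l-1$ skip connections that make the minimum $(D-1)$-connected. The bound is therefore exact for $r<n$ and within one for $r=n$. We also compute all mod 2 Betti numbers of two residual families. In particular, the drop from 4 to 3 components becomes, at width $n$, a drop in total Betti number from $4^n$ to $3^n$. A hole also survives invertible activations such as leaky ReLU, and it rules out continuous symmetric rules for merging minima.

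## 1 Introduction

Independently trained networks can often be joined by paths of low loss (Draxler et al., 2018; Garipov et al., 2018), and even by low-loss simplices (Benton et al., 2021). Paths concern the components of the minimum. Simplices concern its higher connectivity: whether a loop of minima bounds a disc of minima, whether a sphere bounds a ball, and so on.

Zhao et al. (2025) study the components through symmetry. They identify the minimum of a full-rank linear network with its symmetry group $GL_n^{l-1}$, which has $2^{l-1}$ components. For $n=1$ and $l=3$, they show that a skip connection lowers this count to three.

This suggests that skip connections remove topology that symmetry creates, and we ask how much of it they can remove. Counting components cannot settle the question, because the count stops at one. Dimension alone allows the first hole to be pushed up to order $ln^2$, and it even allows a contractible minimum. We find that the true limit is slightly below the number of hidden neurons, and that the obstruction is a piece of the original symmetry orbit.

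We prove the following.

- **A lower bound for all skip patterns.** A product of projective spaces inside $O(n)^{l-1}$ remains homologically nontrivial in the minimum, whatever fixed linear skip connections are added (Theorem 4.1).
- **Exact Betti numbers.** We compute them for two residual families at every depth and width. One family contains the example of Zhao et al. (Theorem 5.1).
- **A matching construction.** The other family has a $(D-1)$-connected minimum (Theorem 5.2).
- **Consequences.** For generic targets, no skip pattern permits a continuous symmetric merging rule. For $r=n$ and $D\ge2$, the minimum of our construction is not an orbit of any Lie group (Section 6).

## 2 Related Work

**Minima of linear networks.** Without skip connections, Trager et al. (2020) count the components of the set of factorizations of a matrix. Shewchuk and Bhattacharya (2024) stratify this set by ranks, and Pepin Lehalleur and Rimányi (2024) find its codimension and the number of its top-dimensional irreducible components. The closest result to ours is Proposition 4.3 of Zhao et al. (2025), the scalar example above. At width one, the minimum is a multi-affine hypersurface, and Basu and Perrucci (2022) bound its number of components from above.

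**Higher connectivity and skip connections.** Nguyen (2021) gives width conditions for connected sublevel sets. Lin et al. (2024) join several minima of a wide network to a common center. Bucarelli et al. (2024) bound the sum of the Betti numbers of sublevel sets from above, and note that their bounds do not detect skip connections. Nurisso et al. (2026) treat general directed acyclic graphs, but study the invariant sets of gradient flow. We know of no earlier sharp bound on the higher connectivity of the minimum over all skip patterns.

**Topological methods.** Cycles of reflections are the classical building blocks of the homology of $O(n)$ (Hatcher, 2002, §3.D). Our elimination of linear variables is a real analogue of dimensional reduction in Donaldson–Thomas theory (Behrend et al., 2013), and resembles Agrachev's (1990) use of multipliers for quadratic maps. Lemma C.1 adapts the hemisphere description of Schubert cells (Milnor and Stasheff, 1974, §6). For $l=2$, formula (4) reduces to the count given by Miller's (1985) splitting of Stiefel manifolds.

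## 3 Preliminaries

Appendix A states the topological results that we use.

### 3.1 Networks with skip connections

Fix $l\ge2$ and $1\le r\le n$, and let $d=l-1$ be the number of hidden layers. The data are $X,Y\in\mathbb R^{n\times r}$, with $X$ of rank $r$. For weights $W=(W_1,\dots,W_l)\in(\mathbb R^{n\times n})^l$, set

$$X_0=X,\qquad X_i=\sigma_i(W_iX_{i-1})+\sum_{j<i}C_{ij}X_j,\qquad L(W)=\|Y-X_l\|_F^2. \tag{1}$$

The *skip connections* $C_{ij}$ are arbitrary fixed $n\times n$ matrices. Each $\sigma_i$ is a homeomorphism of $\mathbb R$ that fixes $0$, applied entrywise. We assume that the $\sigma_i$ are all smooth or all semialgebraic, which allows leaky ReLU.

The network is *linear* if every $\sigma_i$ is the identity. In that case the rank assumption loses nothing: restricting any data set to the row space of $X$ changes $L$ by a constant.

Any matrices $X_1,\dots,X_d$ of rank $r$ are the hidden activations of a zero-loss network. Put $X_l=Y$ and take

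$$W_i=\sigma_i^{-1}\Big(X_i-\sum_{j<i}C_{ij}X_j\Big)X_{i-1}^{+}, \tag{2}$$

where $+$ denotes the pseudoinverse. The *minimum* is therefore $L^{-1}(0)$. We write $J\in\mathbb R^{n\times r}$ for the first $r$ columns of $I_n$.

### 3.2 Holes and higher connectivity

A nonempty space is *$k$-connected* if every map into it from a sphere of dimension at most $k$ extends over the ball. Thus $0$-connected means path connected.

A space has a *hole of dimension $k$* if its reduced homology $\tilde H_k(\,\cdot\,;\mathbb F_2)$ is nonzero. Such a space is not $k$-connected. Its *Poincaré polynomial* is $\sum_k\dim H_k(\,\cdot\,;\mathbb F_2)\,t^k$, and the value at $t=1$ is its *total Betti number*.

As a baseline, take a linear network without skip connections and a target of rank $r$. Every $X_i$ then has rank $r$ on the minimum. So the minimum is homotopy equivalent to the $d$-th power of the Stiefel manifold $O(n)/O(n-r)$. Its total Betti number is $2^{dr}$, and its first hole has dimension $n-r$ at every depth.

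## 4 A Hole That No Skip Connection Removes

Define $\Psi:O(n)^d\to L^{-1}(0)$ by substituting $X_i=g_iJ$ into (2). For a linear network without skip connections, $\Psi$ parametrizes an orbit of the usual change-of-basis symmetry. Skip connections break that symmetry but only deform $\Psi$.

Identify a line $[v]\in\mathbb{RP}^{n-1}$, where $\|v\|=1$, with the reflection $R_v=I-2vv^\top$. Let

$$K_m=\mathbb{RP}^{n-1-m}\times(\mathbb{RP}^{n-1})^{d-1}\subset O(n)^d,$$

where the first factor consists of the lines in $\operatorname{span}(e_{m+1},\dots,e_n)$. This is a closed connected manifold of dimension $d(n-1)-m$.

**Theorem 4.1.** *Let $n\ge2$, and fix $X$, the activations and the skip connections. Let $m=0$ or, if the network is linear, let $0\le m\le\min(r-1,n-2)$. For almost every $Y$,*

$$\Psi_*[K_m]\neq0\quad\text{in }H_{d(n-1)-m}\big(L^{-1}(0);\mathbb F_2\big).$$

*In particular, the minimum has a hole of dimension $(l-1)(n-1)$. For a linear network, it has a hole of dimension $D$ if $r<n$, and of dimension $D+1$ if $r=n$.*

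The proof, in Appendix B, enlarges the minimum by requiring a fit on only one input direction, which varies over $\mathbb{RP}^m$. An intersection count shows that the enlarged cycle cannot be filled while all hidden activations stay nonzero. A degree count then shows that allowing activations to vanish does not help. This second count uses only the number of linear equations involved, so it applies to every skip pattern.

Some targets must be excluded. For $Y=0$ and no skip connections, the minimum of a linear network is a cone and hence contractible.

## 5 Residual Networks That Reach the Bound

Fix $\varepsilon\ne0$. For $\delta\in\{0,1\}$, let $\mathcal R_\delta$ be the linear network

$$X_1=W_1X,\qquad X_i=W_iX_{i-1}+\varepsilon X\quad(2\le i\le d),\qquad X_l=W_lX_d+\delta X_1. \tag{3}$$

For $l=3$, the network $\mathcal R_0$ is $W_3(W_2W_1X+\varepsilon X)$, the ResNet of Zhao et al. The network $\mathcal R_1$ adds one connection, from the first hidden layer to the output. Proofs for this section are in Appendix C.

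### 5.1 Betti numbers at every width

Write $\binom{a}{b}_t$ for the Gaussian binomial coefficient.

**Theorem 5.1.** *Let $Y$ have rank $r$. The minimum of $\mathcal R_\delta$ is a smooth manifold with Poincaré polynomial*

$$P_\delta(t)=\sum_{j_1,\dots,j_d}\ \prod_{i=1}^d t^{\,j_i(n-j_{i+1})+\binom{j_i}{2}}\binom{j_{i+1}}{j_i}_t,\qquad j_{d+1}=r. \tag{4}$$

*The sum is over $0\le j_1\le\dots\le j_d\le r$ if $\delta=0$, and over $0\le j_1=\dots=j_d\le r$ if $\delta=1$. The total Betti numbers are $l^r$ and $2^r$, respectively.*

For $l=3$ and $r=n$, the skip connection of Zhao et al. thus lowers the total Betti number from $4^n$ to $3^n$. The terms with $j_1=0$ sum to the Poincaré polynomial of $GL_n$, and the remaining terms start in degree $n-1$. Their third component is the case $n=1$ of a hole of dimension $n-1$ that is present at every width.

### 5.2 Optimal connectivity

**Theorem 5.2.** *For every $Y$ of rank $r$, the minimum of $\mathcal R_1$ is $(D-1)$-connected and has a hole of dimension $D$.*

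Together with Theorem 4.1, this gives the limit on what skip connections can achieve.

**Corollary 5.3.** *Let $n\ge2$. Let $k$ be the largest integer such that some linear network (1) has a $k$-connected minimum for a set of targets of positive measure. If $r<n$, then*

$$k=(l-1)(n-1)-r.$$

*If $r=n$, then $k$ equals this number or exceeds it by one.*

| Linear network | Total Betti number | Dimension of first hole |
|---|---|---|
| No skip connections | $2^{(l-1)r}$ | $n-r$ |
| $\mathcal R_0$ | $l^r$ | $n-r$ |
| $\mathcal R_1$ | $2^r$ | $D=n-r+(l-2)(n-1)$ |

The $l-2$ skip connections of $\mathcal R_0$ do not move the first hole. With one more connection, each additional layer raises it by $n-1$ dimensions.

## 6 Consequences for Merging and Symmetry

Connectedness of the minimum is often offered as support for model merging. A merging rule that is stable on the whole minimum needs more. The next result combines Theorem 4.1 with classical arguments on means (Eckmann, 1954) and motion planning (Farber, 2003).

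**Corollary 6.1.** *For any network (1) with $n\ge2$ and almost every $Y$, the minimum has a path component $C$ on which neither of the following exists:*

1. *a continuous map $\mu:C\times C\to L^{-1}(0)$ with $\mu(W,W')=\mu(W',W)$ and $\mu(W,W)=W$;*
2. *a choice of zero-loss path from $W$ to $W'$ that depends continuously on $(W,W')\in C\times C$.*

One might also hope to describe a residual minimum as a single orbit of some undiscovered nonlinear symmetry. The Betti numbers can exclude this.

**Corollary 6.2.** *If $r=n$, $Y$ is invertible and $D\ge2$, then no finite-dimensional Lie group acts continuously and transitively on the minimum of $\mathcal R_1$.*

## 7 Discussion

Fixed skip connections can make the connectivity of the minimum grow with the number of hidden neurons. They cannot do better, because a family of reflections survives every skip pattern.

We have not closed the gap of one at $r=n$. For nonlinear activations we prove the obstruction but give no matching construction. ReLU, biases and trainable skip connections are outside model (1). Our results concern the whole minimum, so they do not preclude stable merging on the part reached by a particular optimizer.

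## Appendix

## A Background

We write $H_c^*$ for compactly supported sheaf cohomology of locally compact Hausdorff spaces, with coefficients in $\mathbb Z$ or $\mathbb F_2$. The following facts are standard (Iversen, 1986).

- **(C1)** For closed $Z\subset S$ there is an exact sequence
$$\cdots\to H_c^{q-1}(Z)\to H_c^q(S\setminus Z)\to H_c^q(S)\to H_c^q(Z)\to\cdots.$$
Suppose that $S$ has a finite filtration by closed sets, with successive differences $S_a$, called *pieces*. Then $H_c^q(S)=0$ if all $H_c^q(S_a)=0$. Over $\mathbb F_2$, we have $\dim H_c^q(S)\le\sum_a\dim H_c^q(S_a)$.
- **(C2)** If every fiber of a continuous map $S\to B$ has $H_c^q=0$ for all $q<q_0$, then so does $S$. The value $q_0=\infty$ is allowed.
- **(C3)** We have $H_c^q(S\times\mathbb R^a)\cong H_c^{q-a}(S)$. Over $\mathbb F_2$, the same holds for any affine bundle of rank $a$ over $S$.
- **(C4)** For open subsets $O$ of an $N$-manifold, oriented if the coefficients are $\mathbb Z$, there are isomorphisms $H_k(O)\cong H_c^{N-k}(O)$ compatible with inclusions.

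We also use two theorems.

- **Smith's inequality** (Bredon, 1972, Ch. III). If a finite 2-group acts linearly and preserves a real algebraic set, the total mod 2 Betti number of the fixed subset is at most that of the set.
- **Hardt's theorem** (Hardt, 1980). A continuous semialgebraic map $\mathbb R^N\to\mathbb R^n$ is a trivial fibration over some neighborhood of almost every point.

**Lemma A.1.** *Let $\pi:S\to B$ be a continuous map whose fibers are open convex subsets of Euclidean spaces. Let $\Lambda:S\to\mathbb R$ be continuous and affine on fibers. Suppose that $B_0\subset B$ is closed and that $\Lambda$ takes a negative value on each fiber over $B\setminus B_0$. Then*

$$H_c^*(\{\Lambda\ge0\})\cong H_c^*\big(\{\Lambda\ge0\}\cap\pi^{-1}B_0\big).$$

*Proof.* Let $F$ be a fiber over $B\setminus B_0$. The set $F\cap\{\Lambda<0\}$ is nonempty, open and convex. By (C4), its inclusion into $F$ is an isomorphism on $H_c^*$. Hence $H_c^*(F\cap\{\Lambda\ge0\})=0$ by (C1). Apply (C2) over $B\setminus B_0$, and then (C1). ∎

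**Lemma A.2.** *Let $B_1,\dots,B_s$ be closed in $B$. Put $B_S=\bigcap_{i\in S}B_i$ and $B_\emptyset=B$. If $H_c^{q-|S|}(B_S)=0$ for every $S$, then $H_c^q(B\setminus\bigcup_iB_i)=0$.*

*Proof.* Induct on $s$. With $B'=\bigcup_{i<s}B_i$, the sequence

$$H_c^{q-1}(B_s\setminus B')\to H_c^q\big(B\setminus(B'\cup B_s)\big)\to H_c^q(B\setminus B')$$

is exact, and its outer terms vanish by induction. ∎

## B Proofs in Section 4

**Proof of Theorem 4.1.** Coefficients are in $\mathbb F_2$.

*Step 1: fitting one direction.* Let $\mathbb{RP}^m$ be the space of lines in $\operatorname{span}(e_1,\dots,e_{m+1})\subset\mathbb R^r$, and put

$$E=\{(W,[u]):[u]\in\mathbb{RP}^m,\ X_l(W)u=Yu\}\ \supset\ L^{-1}(0)\times\mathbb{RP}^m.$$

Write $x_i=X_iu$, taking $u=e_1$ when $m=0$. In both cases of the theorem, these vectors obey the recursion (1). Let $E^\circ\subset E$ be the open set where $x_1,\dots,x_d$ are all nonzero. Set

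$$\nu=l(n^2-n),\qquad N=ln^2+m-n=\nu+dn+m.$$

We claim that for almost every $Y$, duality (C4) holds on $E$ in dimension $N$.

For smooth activations, $E$ is the zero set of a section of the rank $n$ bundle with fibers $\operatorname{Hom}(\mathbb Ru,\mathbb R^n)$. Variations of $Y$ span every fiber. By parametric transversality, $E$ is an $N$-manifold for almost every $Y$.

In the remaining semialgebraic case we have $m=0$. Apply Hardt's theorem to $W\mapsto X_l(W)e_1$. For almost every $Y$, it makes $E\times\mathbb R^n$ homeomorphic to an open subset of $\mathbb R^{ln^2}$. Then (C4) on this product, together with (C3), gives the claim.

*Step 2: the map $H_{d(n-1)}(E^\circ)\to H_{d(n-1)}(E)$ is injective.* Since $N-d(n-1)=\nu+d+m$, by (C4) and (C1) it suffices to prove

$$H_c^q(E\setminus E^\circ)=0\qquad\text{for }q<\nu+d+m. \tag{5}$$

Split $E\setminus E^\circ$ into pieces according to the nonempty set $Z=\{1\le i\le d:x_i=0\}$, ordered by decreasing $|Z|$. By (C1) and (C2), it suffices to prove the vanishing with both $Z$ and $[u]$ fixed.

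Now $x_0=Xu\neq0$ and $x_l=Yu$ are constants. The constraints are

$$W_ix_{i-1}=\sigma_i^{-1}(z_i),\qquad z_i=x_i-\sum_{j<i}C_{ij}x_j,\qquad 1\le i\le l.$$

If $x_{i-1}\ne0$, the solutions $W_i$ form an affine space of dimension $n^2-n$. If $x_{i-1}=0$, then $W_i$ is free and the constraint is $z_i=0$. Our space is therefore an affine bundle of rank $\nu+n|Z|$ over

$$B\setminus\bigcup_{i\notin Z}\{x_i=0\},\qquad B=\{(x_1,\dots,x_d):x_i=0\text{ and }z_{i+1}=0\text{ for all }i\in Z\}.$$

Take $S\subset\{1,\dots,d\}\setminus Z$, and put $f=d-|Z|-|S|$. The set $B_S=B\cap\{x_i=0:i\in S\}$ is cut out by $n|Z|$ affine equations in the $nf$ remaining variables. It is thus empty or an affine space of dimension at least $n\max(f-|Z|,0)$.

By Lemma A.2 and (C3), a nonzero class of degree $q$ requires, for some $S$,

$$
\begin{aligned}
q&\ge\nu+n|Z|+|S|+n\max(f-|Z|,0)\\
&=\nu+d-|Z|-f+n\max(f,|Z|)\\
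&\ge\nu+d+(n-2)\max(f,|Z|)\\
&\ge\nu+d+m.
\end{aligned}
$$

The last line uses $|Z|\ge1$ and $0\le m\le n-2$. This proves (5).

*Step 3: an intersection count.* The map $\Psi\times\mathrm{id}$ sends the closed $d(n-1)$-manifold $K_m\times\mathbb{RP}^m$ into $E^\circ$. Normalizing $u,x_1,\dots,x_d$ maps $E^\circ$ to the closed manifold

$$\Omega=\big(S^m\times(S^{n-1})^d\big)/\{\pm1\},$$

where $-1$ negates all entries. Identify $u$ with $Ju$. The composite map is

$$([v_1],\dots,[v_d],[u])\mapsto\pm(u,R_{v_1}u,\dots,R_{v_d}u).$$

Consider the closed submanifold $\Sigma=\{\pm(u,-u,\dots,-u)\}$, which has codimension $d(n-1)$. The composite meets $\Sigma$ exactly when $[v_i]=[u]$ for all $i$. Our choice of subspaces forces all these lines to equal $[e_{m+1}]$. There is therefore exactly one intersection point.

At that point, vary $v_i$ by $a_i$ and $u$ by $b$, both orthogonal to $e_{m+1}$. The derivative of $R_{v_i}u+u$ is $2(b-a_i)$. We have $b\in\operatorname{span}(e_1,\dots,e_m)$ and $a_1\in\operatorname{span}(e_{m+2},\dots,e_n)$. So these derivatives all vanish only when $b$ and every $a_i$ vanish. The dimensions agree, so the intersection is transverse.

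Hence $\Psi_*[K_m]\times[\mathbb{RP}^m]$ is represented by a cycle whose class is nonzero in $\Omega$, and thus in $E^\circ$. By Step 2, its class is nonzero in $E$. Since $L^{-1}(0)\times\mathbb{RP}^m\subset E$, the class $\Psi_*[K_m]$ cannot vanish in $L^{-1}(0)$.

Taking $m=\min(r-1,n-2)$ gives the last assertion. ∎

## C Proofs in Section 5

### C.1 A normal form

Choose $g_i\in GL_n$ with $g_i\varepsilon X=J$ for $2\le i\le d$, with $-g_lY=J$, and with $g_1=-g_l$. For $1\le i\le d$, put $A_i=g_iX_i$ and $V_i=g_{i+1}W_{i+1}g_i^{-1}$. The matrix $X_1$ determines $W_1$ on the image of $X$, and $W_1$ is free on a complement. So the minimum is $M\times\mathbb R^{n(n-r)}$, where

$$M=\{(A_i,V_i)_{i=1}^d:\ A_{i+1}=J+V_iA_i\text{ for }1\le i\le d\},\qquad A_{d+1}:=\delta A_1. \tag{6}$$

Introduce multipliers $G_1,\dots,G_d\in\mathbb R^{r\times n}$, put $G_0=\delta G_d$, and define

$$\Lambda(A,V,G)=\sum_{i=1}^d\operatorname{tr}G_i(J+V_iA_i-A_{i+1}).$$

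A linear relation among the differentials of the equations (6) is a tuple $G$ with $A_iG_i=0$ and $G_{i-1}=G_iV_i$ for all $i$. These imply $A_iG_{i-1}=0$ for $1\le i\le d$. Equivalently, $A_{i+1}G_i=0$ for $1\le i\le d$. Therefore $JG_i=A_{i+1}G_i-V_iA_iG_i=0$, so $G=0$.

Thus $M$ is a regular level set, and so an orientable manifold of dimension $dn^2$.

### C.2 Betti numbers

**Lemma C.1.** *Let $0\le j_i\le n$. Let $S$ be the set of tuples of matrices $G_i\in\mathbb R^{j_i\times n}$ of full row rank with $\sum_i\sum_{a\le j_i}(G_i)_{aa}\ge0$. Then $H_c^*(S)$ is one copy of the coefficient ring, in degree $\sum_i\binom{j_i+1}{2}$.*

*Proof.* By Gram–Schmidt, write $G_i=T_iQ_i$, where $T_i$ is lower triangular with positive diagonal and $Q_i$ has orthonormal rows. The tuple $T$ ranges over an open convex cone of dimension $\sum_i\binom{j_i+1}2$. The defining inequality becomes

$$\sum_i\sum_{b\le a\le j_i}(T_i)_{ab}(Q_i)_{ba}\ge0.$$

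It holds on the entire cone exactly when $(Q_i)_{ba}=0$ for all $b<a\le j_i$ and $(Q_i)_{aa}\ge0$ for all $a\le j_i$. Let $\mathcal Q$ be the compact set of such tuples. By Lemma A.1, $S$ has the same $H_c^*$ as the product of $\mathcal Q$ and the cone.

It remains to contract $\mathcal Q$. For $a=j_i,j_i-1,\dots,1$ in turn, move row $a$ of $Q_i$ linearly to $e_a$, normalizing along the way. The row never vanishes, because its $a$-th entry starts nonnegative. It stays orthogonal to the earlier rows, whose $a$-th entries are zero. It also stays orthogonal to the later rows, which are already $e_{a+1},\dots,e_{j_i}$. So the deformation remains in $\mathcal Q$. ∎

**Proof of Theorem 5.1.**

*Upper bound.* We compute $H_c^*(\{\Lambda\ge0\})$ in two ways with Lemma A.1.

For fixed $(A,V)$, the function $\Lambda$ is linear in $G$, and it vanishes identically exactly over $M$. This gives $H_c^*(M\times\mathbb R^{dnr})$.

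For fixed $(A,G)$, it is affine in $V$, and it is constant exactly when all $A_iG_i=0$. This gives $H_c^*(\mathcal T\times\mathbb R^{dn^2})$, where

$$\mathcal T=\Big\{(A,G):A_iG_i=0\text{ for all }i,\quad\sum_i\operatorname{tr}(G_iJ)-\sum_i\operatorname{tr}(G_{i-1}A_i)\ge0\Big\}.$$

By (C3) and (C4),

$$H_k(M)\cong H_c^{dnr-k}(\mathcal T). \tag{7}$$

Fix $G$, and let $U_i\subset\mathbb R^r$ be the image of $G_i$. Then $A_i$ ranges over the linear maps that vanish on $U_i$. The functional $\operatorname{tr}(G_{i-1}A_i)$ vanishes on all such maps exactly when $U_{i-1}\subset U_i$.

Call $G$ *admissible* if these inclusions hold for all $1\le i\le d$. For $\delta=0$, this says $U_1\subset\dots\subset U_d$. For $\delta=1$ we have $U_0=U_d$, so it says $U_1=\dots=U_d$.

Split $\mathcal T$ into pieces as follows. First fix the ranks $j_i$ of the $G_i$, in order of increasing $\sum_i j_i$. For fixed ranks, admissibility is a closed condition. The inadmissible part has $H_c^*=0$, by Lemma A.1 applied to the projection to $G$ with $B_0=\emptyset$. Split the admissible part by the Schubert cell $\omega\cong\mathbb R^s$ that contains the flag $(U_i)$.

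Over $\omega$, choose continuously a matrix $O\in O(r)$ whose first $j_i$ columns span $U_i$ for each $i$. Replace $A_i$ by $A_iO$ and $G_i$ by $O^\top G_i\operatorname{diag}(O,I_{n-r})$. This preserves $\operatorname{tr}(G_iJ)$ and identifies the piece with

$$\mathbb R^{\,s+\sum_in(r-j_i)}\times S,$$

where $S$ is the set in Lemma C.1. Under (7), the piece contributes one copy of the coefficient ring, in homological degree

$$k(\omega)=\sum_i\Big(nj_i-\binom{j_i+1}{2}\Big)-s. \tag{8}$$

The cells are counted, by dimension, by $\prod_i\binom{j_{i+1}}{j_i}_t$. This polynomial is palindromic of degree $\sum_ij_i(j_{i+1}-j_i)$. Hence $\sum_\omega t^{k(\omega)}$ equals the polynomial $P_\delta$ in (4).

By (C1), each mod 2 Betti number of $M$ is at most the corresponding coefficient of $P_\delta$. Moreover,

$$H_k(M;\mathbb Z)=0\quad\text{whenever the coefficient of }t^k\text{ in }P_\delta\text{ is zero}. \tag{9}$$

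The multinomial theorem gives $P_0(1)=(d+1)^r=l^r$ and $P_1(1)=2^r$.

*Lower bound.* Let $M_1$ denote (6) for $n=r=1$, with equations $a_{i+1}=1+v_ia_i$. Every tuple of nonzero $a_1,\dots,a_d$ occurs in $M_1$, and $a_i=0$ forces $a_{i+1}=1$.

If $\delta=1$, the set $\{a_1,\dots,a_d<0\}$ therefore equals $\{a_1,\dots,a_d\le0\}$. It is open, closed, nonempty and proper, so $M_1$ has at least two components.

If $\delta=0$, then $a_d\neq0$ on $M_1$. The same argument applies to each of the $d$ strictly nested sets $\{a_k,\dots,a_d<0\}$. So $M_1$ has at least $d+1=l$ components.

Now let the diagonal sign matrices $\tau\in O(r)$ act on $M$ by

$$A_i\mapsto\hat\tau A_i\tau,\qquad V_i\mapsto\hat\tau V_i\hat\tau,\qquad\hat\tau=\operatorname{diag}(\tau,I_{n-r}).$$

At a fixed point, $A_i$ is $J$ times a diagonal matrix. The matrix $V_i$ is the direct sum of a diagonal matrix and an arbitrary block of size $n-r$. The fixed set is thus $M_1^r\times\mathbb R^{d(n-r)^2}$, which has at least $P_\delta(1)$ components.

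By Smith's inequality, the total Betti number of $M$ is at least $P_\delta(1)$. All the upper bounds are therefore equalities. ∎

### C.3 Higher connectivity

**Proof of Theorem 5.2.** Here $\delta=1$, and indices are taken modulo $d$. The term of $P_1$ with all $j_i=j$ starts in degree

$$\rho_j=d\Big(nj-\binom{j+1}2\Big)-j(r-j).$$

We have $\rho_1=D$ and, for $j<r$,

$$\rho_{j+1}-\rho_j=d(n-j-1)-(r-2j-1)\ge n-r+j\ge0.$$

Thus $M$ has a hole of dimension $D$ and is connected if $D\ge1$. By (9), $H_k(M;\mathbb Z)=0$ for $0<k<D$. By the Hurewicz theorem, it remains to show that $\pi_1(M)=0$ when $D\ge2$.

We first bound the size of the locus where $\dim\ker A_i=k_i$ for all $i$. The kernels have at most $\sum_ik_i(r-k_i)$ parameters. The map $A_{i+1}$ equals $J$ on $\ker A_i$ and zero on $\ker A_{i+1}$. These two kernels therefore meet trivially, and $A_{i+1}$ has $n(r-k_i-k_{i+1})$ further parameters. Finally, $V_i$ has $n(n-r+k_i)$ parameters. Summing, the locus has codimension at least

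$$\sum_ik_i(n-r+k_i). \tag{10}$$

Let $M^\circ$ be the open set where all $k_i=0$.

*Case $r<n$.* By (10), the complement of $M^\circ$ has codimension at least two. So $\pi_1(M^\circ)\to\pi_1(M)$ is onto. The space $M^\circ$ is homotopy equivalent to $(SO(n)/SO(n-r))^d$, whose fundamental group is abelian. Hence $\pi_1(M)=H_1(M;\mathbb Z)=0$.

*Case $r=n$.* Now $J=I$ and $(d-1)(n-1)\ge2$. So $d,n\ge2$, and they are not both 2.

Call the components of $M^\circ\cong GL_n^d$ *chambers*. A *wall* is a set on which one specified $A_i$ has corank one and the other determinants have specified nonzero signs. By (10), the rest of $M$ has codimension at least two.

Near a wall, $V_i$ and the $A_k$ with $k\ne i+1$ are coordinates on $M$. So the wall is a smooth hypersurface whose two sides are given by the sign of $\det A_i$.

Each wall is connected. Indeed, it fibers over $\ker A_i\in\mathbb{RP}^{n-1}$, and the remaining choices all range over connected spaces:

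- an injection $\mathbb R^{n-1}\to\mathbb R^n$, which determines $A_i$;
- a matrix $A_{i+1}$ that fixes the kernel pointwise and has a given determinant sign;
- the other $A_k$, each with a given determinant sign;
- a point of an affine space, which determines $V_i$.

Choose pairwise independent vectors $v_1,\dots,v_d$, and row vectors $\phi_i$ with $\phi_iv_i=1$ and $\phi_iv_{i-1}=0$. The formulas

$$A_i=I-t_iv_i\phi_i,\qquad V_{i-1}=-t_iv_i\phi_i,\qquad t\in\mathbb R^d,$$

satisfy (6), so they define an affine subspace $F\subset M$. On $F$ we have $\det A_i=1-t_i$. Thus $F$ crosses every wall transversally and meets every chamber in a nonempty convex set.

A generic loop stays in the chambers except for finitely many transverse wall crossings. Slide each crossing along its wall until it lies in $F$. The loop becomes a concatenation of paths in $F$ and paths inside single chambers with endpoints in $F$. Since $F$ is contractible and meets each chamber in a convex set, it suffices to contract loops that lie in one chamber.

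A chamber is a product, so we may assume that only one $A_i$ moves along the loop. The other $A_k$ can be taken to be any constant matrices with the prescribed determinant signs.

Suppose first that $\det A_{i+1}>0$. Take $A_{i+1}=I$, so that $V_i=0$. Any matrix $A_i$, singular or not, now satisfies (6) with $V_{i-1}=(A_i-I)A_{i-1}^{-1}$. So the loop contracts linearly.

Suppose instead that $\det A_{i+1}<0$. Take $A_{i+1}=\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda=-1$. We can arrange that $A_{i+2}e_1=e_1$ along the whole loop. For $d\ge3$, this is a choice of a constant matrix. For $d=2$ we have $A_{i+2}=A_i$ and $n\ge3$, and every loop in $GL_n$ deforms into $\{1\}\times GL_{n-1}$.

The matrix $V_{i+1}=A_{i+2}-I$ now has zero first column, so it satisfies (6) for every $\lambda$. Move $\lambda$ from $-1$ to $1$, taking $V_i=(A_{i+1}-I)A_i^{-1}$. This reduces the loop to the previous case. ∎

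## D Proofs in Section 6

**Proof of Corollary 6.1.** Let $C$ be the path component containing $\Psi(K_0)$. By Theorem 4.1, there is a least $k\ge1$ with $H_k(C;\mathbb F_2)\ne0$.

Suppose that $\mu$ exists. Its image is path connected and contains $C$, so it equals $C$. Fix $W^0\in C$, and put $\iota_1(W)=(W,W^0)$ and $\iota_2(W)=(W^0,W)$. By the Künneth formula and the minimality of $k$, the diagonal map $\Delta$ satisfies $\Delta_*a=\iota_{1*}a+\iota_{2*}a$ for all $a\in H_k(C;\mathbb F_2)$. Since $\mu\Delta=\mathrm{id}$ and $\mu\iota_1=\mu\iota_2$, we get $a=2(\mu\iota_1)_*a=0$, a contradiction.

A continuous choice of paths, restricted to the pairs $(W,W^0)$, would contract $C$. This also contradicts $H_k(C;\mathbb F_2)\neq0$. ∎

**Proof of Corollary 6.2.** Suppose that $M\cong G/H$. Since $M$ is connected, we may take $G$ connected. Since $M$ is simply connected, $H$ is then connected.

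A connected Lie group is homotopy equivalent to any maximal compact subgroup, and every compact subgroup lies in one (Iwasawa, 1949). Choose maximal compact subgroups $H_0\subset H$ and $G_0\subset G$ with $H_0\subset G_0$. The homotopy exact sequences show that $G_0/H_0\to G/H$ is a weak homotopy equivalence. So $M$ has the homology of a closed connected manifold, and its highest nonzero mod 2 Betti number is 1.

By (8), however, the $j$-th term of $P_1$ is monic of degree $d\big(nj-\binom{j+1}2\big)$. For $r=n$, this degree is largest at exactly two values, $j=n-1$ and $j=n$. The highest nonzero Betti number is therefore 2, a contradiction. ∎
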